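# The surviving dimension of random sparse deep ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many independent directions of a data manifold survive passage through a random sparse deep ReLU network of width $k$. We prove that the answer is $(r_d+o(1))k$, where $r_d$ is an explicit minimum that depends only on the depth $d$ and the fan-in. The formula holds for every symmetric weight distribution, including discrete ones, and for all depths up to $e^{o(k)}$. At large depth it also gives the dimension of the whole image of the network, and it stays positive exactly when the fan-in exceeds 2. For Gaussian and uniform weights we prove an exponential lower bound on trajectory growth, with a base of the optimal order, in almost all of the surviving directions. These results follow from a formula for the rank of a product of exponentially many sparse random matrices over an arbitrary field.

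## 1 Introduction

The expressivity of a deep network is often measured by what it does to the geometry of its inputs. Examples include the number of linear regions [15], the curvature of the image of a curve [18], and the length of that image [20]. Price and Tanner [19] extended the study of length to sparsely connected random networks. They proved exponential lower bounds on expected trajectory growth, in which sparsity can always be offset by larger weights. Their experiments also suggested that growth is universal, depending on the weights only through their variance and sparsity. For dense Gaussian networks, Hanin, Jeong and Rolnick [9] computed the expected length and gave upper bounds on the distortion of volume.

Curves are a test case for a broader question raised in [19]: how does a deep network act on a data manifold? The question also matters when the outputs of a network serve as a prior in an inverse problem [13]. The first invariant of a manifold is its dimension, and larger weights cannot restore a direction that has been mapped to zero. The rank of the Jacobian can only fall with depth [5], and a single layer of bounded mean fan-in already destroys a positive fraction of it. One might therefore expect sparse networks to lose almost every direction after a few layers. We show that above a sharp threshold the loss stops, and we compute where. Our subject is exact rank, which differs from the domination of a few singular values studied in [4].

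The rank of one sparse random matrix is well understood. Bordenave, Lelarge and Salez [1] showed that the rank of a sparse random graph obeys the Karp–Sipser formula [12]. Coja-Oghlan, Ergür, Gao, Hetterich and Rolvien [3] treated arbitrary fields and entries, and Glasgow, Kwan, Sah and Sawhney [8] gave an exact combinatorial description for random graphs. Products of dense matrices modulo a prime are studied in [16].

To our knowledge, no formula was known for products of sparse matrices. A product of $d$ factors can be encoded in one sparse matrix of order $dk$. However, an estimate of its rank with error $o(dk)$ does not control the product when $d$ grows, and algebraic cancellations between discrete weights could accumulate over many layers.

**Contributions:**

1. We determine the rank of a product of up to exponentially many sparse random matrices, over any field (Theorem 2). For one factor, the argument is a short new proof of the independent-entry case of [3].
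2. We deduce the dimension that a sparse ReLU network transmits at a typical input and, at large depth, the dimension of its whole image. Neither depends on the weight or bias distribution, and there is a phase transition at fan-in 2 (Corollaries 1 and 2).
3. We prove that, for Gaussian and uniform weights, trajectories grow at the optimal order in almost all surviving directions (Corollary 3). We also find the number of linear measurements needed to recover an output of the network (Corollary 4).

### 1.1 Notation

We use the model of [19]. The input and all layers have width $k$, and
$$z^{(0)}=x,\qquad h^{(\ell)}=W^{(\ell)}z^{(\ell)}+b^{(\ell)},\qquad z^{(\ell+1)}=\max(h^{(\ell)},0).$$
We write $\nabla z^{(d)}(x)$ for the Jacobian and $l(\cdot)$ for arc length. The image $z^{(d)}(\mathbb R^k)$ is a finite union of polyhedra, and its dimension is the largest of their dimensions.

**Definition 1.** In a **random sparse network** with density $\alpha\in(0,1)$, all parameters are independent. Each weight is zero with probability $1-\alpha$ and otherwise has law $\mathcal P$. Each bias has law $\mathcal Q$. Both laws are symmetric, and $\mathcal P(\{0\})=0$.

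An atom of $\mathcal P$ at zero can be absorbed into $\alpha$. The definition therefore covers the sparse-Gaussian, sparse-uniform and sparse-discrete networks of [19], with or without biases. We call
$$c=-k\log(1-\alpha)$$
the **fan-in**. For small $\alpha$ it equals $\alpha k(1+O(\alpha))$, where $\alpha k$ is the mean number of inputs to a neuron.

**Definition 2.** Let $\gamma\in(0,1]$. A **sparse random product** over a field $\mathbb F$ is
$$J_d=D^{(d-1)}W^{(d-1)}\cdots D^{(0)}W^{(0)},\qquad J_0=\mathrm{Id},$$
where all matrices are $k\times k$ and all entries are independent. The $D^{(\ell)}$ are diagonal with Bernoulli$(\gamma)$ entries, called gates. Each entry of $W^{(\ell)}$ is zero with probability $1-\alpha$ and otherwise has a law $\mathcal P$ on $\mathbb F\setminus\{0\}$, taken to be discrete if $\mathbb F\ne\mathbb R$. We assume that an entry takes no non-zero value with probability above $1/2$.

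The last assumption is automatic if $\alpha\le 1/2$, or if $\mathcal P$ is real and symmetric.

For $a,u\ge0$, let
$$I(a,u)=\sup_{y\ge0}\,\{u(1-e^{-y})-ay\}=\begin{cases}u-a+a\log(a/u),&a<u,\\ 0,&a\ge u.\end{cases}\tag{1}$$
This is the rate function for the lower tail of a Poisson variable. It is non-increasing in $a$, and non-decreasing and 1-Lipschitz in $u$. Also $I(0,u)=u$, and Taylor's theorem in $a$ gives
$$\frac{(u-a)^2}{2u}\le I(a,u)\le\frac{(u-a)^2}{2a}\qquad(0\le a<u).\tag{2}$$

**Definition 3.** Let $f(a)=\gamma(1-e^{-ca})$. Given a sequence $a_1,\dots,a_d\ge0$, put $u_1=\gamma$ and $u_{j+1}=f(a_j)$. Its **costs** are $I_j=I(a_j,u_j)$ for $j\le d$, and $I_{d+1}=u_{d+1}/\gamma$. The **surviving fraction** is the least total cost,
$$r_d=\min_{a_1,\dots,a_d\ge0}\Big\{\sum_{j=1}^d I(a_j,u_j)+1-e^{-ca_d}\Big\}.\tag{3}$$

The zero sequence shows that $r_d\le\gamma$. Placing $\gamma$ at the front of a sequence shows that $r_{d+1}\le r_d$, so $r_\infty=\lim_d r_d$ exists. These quantities are non-decreasing in $c$. We write $u_*$ for the largest fixed point of $f$, which is positive exactly when $\gamma c>1$.

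## 2 Surviving Dimension Through Random Networks

For Gaussian weights, the bound of Price and Tanner is the following.

**Theorem 1 ([19, Corollary 1]).** *If $\mathcal P=\mathcal N(0,\sigma^2)$ and the biases are centred Gaussian, then a trajectory $x(t)$ of the kind considered in [19] satisfies*
$$\mathbb E\,l(z^{(d)}(t))\ge\Big(\frac{\alpha\sigma\sqrt k}{\sqrt{2\pi}}\Big)^d\,l(x(t)).$$

We now state what happens to all directions at once. In the corollaries below, the network is as in Definition 1, and $r_d$ is computed with $\gamma=1/2$. The input $x$ is independent of the network and has an arbitrary density. In Corollaries 1, 3 and 4 we fix $\varepsilon\in(0,1)$ and assume $k\ge k_0$. There the positive constants $k_0,d_0,\eta,M$ depend on $\varepsilon$ alone.

**Corollary 1 (Surviving dimension).** *With probability at least $1-e^{-\eta k}$, both of the following hold.*

*(a) For all $1\le d\le e^{\eta k}$,*
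$$\big|\operatorname{rank}\nabla z^{(d)}(x)-r_dk\big|\le\varepsilon k.$$

*(b) For all $d_0\le d\le e^{\eta k}$,*
$$\big|\dim z^{(d)}(\mathbb R^k)-r_\infty k\big|\le\varepsilon k.$$

By (a), an $m$-dimensional manifold in general position at $x$ is mapped locally to one of dimension $\min(m,r_dk)$, up to an error $\varepsilon k$. By (b), in a deep network even inputs chosen with knowledge of the weights do no better. Neither $\mathcal P$ nor $\mathcal Q$ enters the formula, so dimension has the kind of universality that [19] suggested for length.

The exponential range of depths is of the right order. By depth $k2^k$, some layer is very likely to be entirely inactive at $x$.

**Corollary 2 (The critical fan-in is 2).** *Fix $\lambda>0$, let $\alpha=\lambda/k$, and let $k$ be large. There are constants $C,\eta>0$, depending only on $\lambda$, such that the following hold with probability at least $1-e^{-\eta k}$.*

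*(a) If $\lambda<2$, then $z^{(d)}$ is constant on all of $\mathbb R^k$ for every $d\ge Ck\log k$.*

*(b) If $\lambda>2$, then $\dim z^{(d)}(\mathbb R^k)\ge k/C$ for every $d\le e^{\eta k}$.*

In case (a), Theorem 1 still gives exponential growth of the expected length when $\sigma$ is large enough. That growth comes from rare networks. For $1<\lambda<2$, the collapse is also distinct from the disconnection of a pruned network discussed in [21]. Theorem 2 and Proposition 1 below, with $\gamma=1$, show that the product of the weight matrices then keeps rank proportional to $k$ to exponential depth.

The directions that survive can also be stretched.

**Corollary 3 (Trajectory growth in the surviving directions).** *Let $\mathcal P$ be log-concave with variance $\sigma^2$, for example Gaussian or uniform, and let $1\le d\le e^{\eta k}$. With probability at least $1-e^{-\eta k}$, there is a subspace $S$ of dimension at least $(r_d-\varepsilon)k$ such that every trajectory in a sufficiently small neighbourhood of $x$ in $x+S$ satisfies*
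$$l(z^{(d)}(t))\ge\big(M\sigma\sqrt{\alpha k}\big)^d\,l(x(t)).$$

The subspace depends on the network and on $x$. Its dimension is optimal by Corollary 1. The base is optimal up to the constant $M$, since $\mathbb E\|J_d\|_F^2=k(\sigma^2\alpha k/2)^d$. It has the $\sqrt\alpha$ dependence observed experimentally in [19, Appendix B].

**Corollary 4 (Sparse networks as priors).** *Let $1\le d\le e^{\eta k}$, and let $G$ be an independent $m\times k$ standard Gaussian matrix. Consider decoders that know $G$ and the network, and must recover $z^{(d)}(x)$ exactly from $Gz^{(d)}(x)$. If $m\ge(r_d+\varepsilon)k$, some decoder succeeds with probability at least $1-e^{-\eta k}$. If $m\le(r_d-\varepsilon)k$, every decoder succeeds with probability at most $e^{-\eta k}$.*

The idea behind these results is to work backwards from the output. Each row of $J_\ell$ is a sparse random combination of the rows of $J_{\ell-1}$. We exchange these combinations for a random sample of the rows themselves, which removes the values of the weights from the problem. One exchange bounds the rank from above and another bounds it from below, and both lead to (3). This gives the following general theorem.

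**Theorem 2 (Rank of sparse random products).** *Let $J_d$ be a sparse random product over any field, and let $\varepsilon\in(0,1)$.*

*(i) For all $k,d\ge1$,*
$$\mathbb E\operatorname{rank}J_d\le r_dk+d\sqrt{2k},\qquad \mathbb P\big(\operatorname{rank}J_d\le(r_d-\varepsilon)k\big)\le(k+1)^d e^{-\varepsilon^2k/4}.$$

*(ii) There are $\eta,k_0>0$, depending only on $\varepsilon$ and $\gamma$, such that for $k\ge k_0$,*
$$\mathbb P\Big(|\operatorname{rank}J_d-r_dk|\le\varepsilon k\ \text{ for all }1\le d\le e^{\eta k}\Big)\ge1-e^{-\eta k}.$$

**Remark.** The proof of (i) treats one layer at a time. It therefore allows $\alpha$, $\gamma$ and $\mathcal P$ to vary between layers, with the corresponding values used at each step of (3).

## 3 Proof of Theorem 2

The proof has three stages. First we bound the rank from above by an interpolation of the type introduced for diluted spin systems in [6]. Next we bound an exponential moment of the rank by an extinction probability. This step combines Odlyzko's estimate [17] with a row-by-row replacement in the spirit of [11]. Finally we show that the cost of extinction is paid within a bounded number of layers. Supporting lemmas are in Appendix A.

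*Proof.* Call a subset of $\{1,\dots,k\}$ *$p$-random* if it contains each index independently with probability $p$, independently of everything else. Write $B_T$ for the rows of a matrix $B$ indexed by $T$. Let $w$ be distributed as a row of $W^{(0)}$.

Both bounds start from the same observation. If $T$ is $p$-random then, given $B=J_{\ell-1}$, the row space of $(J_\ell)_T$ is spanned by a $\operatorname{Bin}(k,\gamma p)$ number of independent copies of $wB$.

**Stage 1: the upper bound.**

Fix $B$, $a\ge0$ and $u\in[0,1]$. For $t\in[0,1]$, let $V_t$ be the span of two independent collections:

- a Poisson$(tuk)$ number of independent copies of $wB$;
- a Poisson$((1-t)ack)$ number of rows of $B$, drawn uniformly with replacement.

Let $q_t$ be the fraction of the rows of $B$ that lie outside $V_t$. A further uniform row raises the dimension with conditional probability $q_t$. A further copy of $wB$ can raise it only if $w$ is non-zero at one of those $kq_t$ indices. This has conditional probability $1-(1-\alpha)^{kq_t}=1-e^{-cq_t}$.

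If $F$ is bounded and $N$ is Poisson with mean $\mu$, then $\frac{d}{d\mu}\mathbb EF(N)=\mathbb E[F(N+1)-F(N)]$. Together with (1), this gives
$$\frac{d}{dt}\,\mathbb E\dim V_t\le k\,\mathbb E\big[u(1-e^{-cq_t})-acq_t\big]\le kI(a,u).$$

The space $V_0$ is the row space of $B_T$ for a $(1-e^{-ca})$-random set $T$. The space $V_1$ is spanned by a Poisson$(uk)$ number of copies of $wB$. Changing that number to an independent $\operatorname{Bin}(k,u)$ variable alters the expected dimension by at most $\sqrt{2k}$, because their difference has mean zero and variance at most $2k$.

Let $\varphi_\ell(p)=\mathbb E\operatorname{rank}(J_\ell)_T$ for $p$-random $T$. Taking $u=\gamma p$ and averaging over $B=J_{\ell-1}$, we obtain
$$\varphi_\ell(p)\le kI(a,\gamma p)+\varphi_{\ell-1}(1-e^{-ca})+\sqrt{2k}\qquad(a\ge0).$$
Start from $\varphi_d(1)$ and apply this along a minimising sequence in (3). Since $\varphi_0(p)=kp$, the result is the first bound in (i).

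Changing one of the $dk$ independent rows of the factors $D^{(\ell)}W^{(\ell)}$ changes the rank by at most one. McDiarmid's inequality (Lemma 3) now gives
$$\mathbb P\big(\operatorname{rank}J_d>(r_d+\varepsilon)k\big)\le e^{-\varepsilon^2k/(2d)}\qquad\text{whenever }d\sqrt{2k}\le\varepsilon k/2.\tag{4}$$

**Stage 2: the lower bound.**

Fix $\theta\in(0,1/2]$, and put $\tau=1-\theta$ and $\beta=\min(1,\alpha/\theta)$. We may write $w_i=\mathbf 1_{\{i\in R\}}\zeta_i$, where $R$ is $\beta$-random and the $\zeta_i$ are independent. Here $\zeta_i$ has law $\mathcal P$ with probability $\max(\alpha,\theta)$ and is zero otherwise. By Definition 2, $\zeta_i$ takes no value with probability above $\tau$.

Fix $B$ and a subspace $V$. Let $s(R)$ be the dimension of the row space of $B_R$ modulo $V$. Given $R$, choose $s(R)$ of these rows that are independent modulo $V$, and condition on all the other $\zeta_i$. At most one choice of the remaining $s(R)$ coefficients puts $wB$ in $V$. Hence
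$$\mathbb P(wB\in V)\le\mathbb E\,\tau^{s(R)}.$$
It follows that
$$\mathbb E\,\tau^{\dim(V+\langle wB\rangle)}=\tau^{\dim V}\big(1-\theta+\theta\,\mathbb P(wB\in V)\big)\le(1-\theta)\tau^{\dim V}+\theta\,\mathbb E\,\tau^{\dim V+s(R)}.\tag{5}$$

The right-hand side of (5) describes an exchange. With probability $1-\theta$ we discard the vector $wB$. With probability $\theta$ we replace it by all the rows in a fresh $\beta$-random set. Whatever other vectors are present, this cannot decrease the expectation of $\tau^{\dim}$.

Let $\psi_\ell(p)=\mathbb E\,\tau^{\operatorname{rank}(J_\ell)_T}$ for $p$-random $T$. This is non-increasing in $p$. Apply the exchange to each copy of $wB$ in turn, conditioning on all the other vectors. We are left with the rows of $B$ in a union of $N\sim\operatorname{Bin}(k,\theta\gamma p)$ independent $\beta$-random sets. Given $N$, the union contains each index independently with probability
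$$1-(1-\beta)^N\ge1-(1-\alpha)^{N/\theta}=1-e^{-cN/(\theta k)},$$
by Bernoulli's inequality. Therefore
$$\psi_\ell(p)\le\mathbb E\,\psi_{\ell-1}\big(1-e^{-cN/(\theta k)}\big),\qquad\psi_0(p)=(1-\theta p)^k.\tag{6}$$

To iterate (6), define a Markov chain by $U_1=\gamma$ and
$$\theta kA_j\sim\operatorname{Bin}(k,\theta U_j),\qquad U_{j+1}=f(A_j)\qquad(1\le j\le d),$$
with a final step $\theta kA_{d+1}\sim\operatorname{Bin}(k,\theta U_{d+1}/\gamma)$. Then
$$\mathbb E\,(1-\theta)^{\operatorname{rank}J_d}\le\mathbb P(A_{d+1}=0).\tag{7}$$
This inequality has no error term at any depth, and its right-hand side involves neither $\mathbb F$ nor $\mathcal P$.

If $\theta kA\sim\operatorname{Bin}(k,\theta u)$, Chernoff's bound and (1) give
$$\mathbb P(A=a)\le\inf_{y\ge0}e^{y\theta ka}\big(1-\theta u(1-e^{-y})\big)^k\le e^{-\theta kI(a,u)}.\tag{8}$$
So along any sequence $a_1,\dots,a_d,0$, the $j$-th transition has probability at most $e^{-\theta kI_j}$. There are at most $(k+1)^d$ such sequences, and hence
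$$\mathbb P(A_{d+1}=0)\le(k+1)^de^{-\theta kr_d}.$$

Finally, $-\log(1-\theta)\le\theta+\theta^2$. For any $r\le1$ and $K>0$, Markov's inequality applied to (7) thus shows that
$$\mathbb P(A_{d+1}=0)\le Ke^{-\theta kr}\quad\Longrightarrow\quad\mathbb P\big(\operatorname{rank}J_d\le(r-2\theta)k\big)\le Ke^{-\theta^2k}.\tag{9}$$
Taking $\theta=\varepsilon/2$ completes the proof of (i).

**Stage 3: exponential depth.**

Lemma 1 provides $L=L(\varepsilon,\gamma)$ such that every sequence, of any length, has a run of at most $L$ consecutive costs with sum at least $r_L-\varepsilon/2$. In particular,
$$r_L-\varepsilon/2\le r_d\le r_L\qquad(L\le d\le\infty).\tag{10}$$

By (i) and (4), outside an event of exponentially small probability,
$$|\operatorname{rank}J_d-r_dk|\le\varepsilon k/2\qquad\text{for all }d\le L.$$
Rank is non-increasing in depth, so (10) gives the required upper bound for every $d>L$.

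For the lower bound, let $d_1=\lfloor e^{\eta k}\rfloor$ and $\theta=\varepsilon/4$. If $A_{d_1+1}=0$, the chain has a run of the kind just described. There are at most $(d_1+1)L$ positions for it. For each position, condition on the chain before the run, and apply (8) to the at most $(k+1)^L$ possible values within it. This yields
$$\mathbb P(A_{d_1+1}=0)\le(d_1+1)L(k+1)^Le^{-\theta k(r_L-\varepsilon/2)}.$$
By (9),
$$\mathbb P\big(\operatorname{rank}J_{d_1}\le(r_L-\varepsilon)k\big)\le(d_1+1)L(k+1)^Le^{-\varepsilon^2k/16}.$$
This is exponentially small if $\eta\le\varepsilon^2/32$. Outside this event, every $L\le d\le d_1$ satisfies
$$\operatorname{rank}J_d\ge\operatorname{rank}J_{d_1}>(r_d-\varepsilon)k.$$
Decreasing $\eta$ if necessary proves (ii). ∎

We now derive the corollaries. The link to networks is Lemma 2. It shows that the Jacobians at $x$ have the law of the $J_d$ with $\gamma=1/2$, up to the signs of their rows, and that
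$$\mathbb P\big(\dim z^{(d)}(\mathbb R^k)>m\big)\le(ed)^k\,\mathbb P(\operatorname{rank}J_d>m).\tag{11}$$

*Proof of Corollary 1.* Part (a) is Theorem 2(ii), and it implies the lower bound in (b).

For the upper bound, take $L$ as in (10). The product $J_d$ contains $\lfloor d/L\rfloor$ independent copies of $J_L$ as factors, and its rank is at most the least of their ranks. Apply (4) to each copy, with $\varepsilon/2$ in place of $\varepsilon$. With (10) and (11), this gives
$$\mathbb P\big(\dim z^{(d)}(\mathbb R^k)>(r_\infty+\varepsilon)k\big)\le\exp\Big(k\log(ed)-\Big\lfloor\frac dL\Big\rfloor\frac{\varepsilon^2k}{8L}\Big).$$
This is at most $e^{-k}$ for a suitable $d=d_0(\varepsilon)$. Further layers are piecewise affine, so they cannot increase the dimension. ∎

*Proof of Corollary 2.* If $J_d\ne0$, there is an input–output path through non-zero weights and open gates. The expected number of such paths is $k(\lambda/2)^d$. By (11), the image has positive dimension with probability at most $(ed)^kk(\lambda/2)^d$. For $\lambda<2$, this is at most $e^{-k}$ at $d=\lceil Ck\log k\rceil$ with $C$ large. A connected image of dimension zero is a point, which proves (a).

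Part (b) follows from Corollary 1(a) and Proposition 1(a) below, since $c\ge\lambda$. ∎

*Proof of Corollary 3.* We may assume that $r_d>\varepsilon$, and rescale the entries of the factors of $J_d$ so that $\sigma^2\alpha k=1$. Put
$$j=\lceil(r_d-\varepsilon)k\rceil,\qquad m=\lfloor(r_d-\varepsilon/2)k\rfloor,$$
so that $m-j\ge\varepsilon k/3$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $J_d$. The network is affine near $x$, so it suffices to prove $s_j\ge M^d$. We then take $S$ to be the span of the first $j$ right singular vectors.

Let $Z_m$ be the sum of the squares of the $m\times m$ minors of $J_d$. Equivalently, it is the $m$-th elementary symmetric function of the $s_i^2$. Let $\mathcal G$ record the gates and the positions of the non-zero weights. Let $\nu_m$ count the collections of $m$ vertex-disjoint open input–output paths in $\mathcal G$. By Cauchy–Binet, each collection contributes one multilinear monomial to one minor. Distinct monomials are orthogonal, so
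$$\mathbb E[Z_m\mid\mathcal G]=\sigma^{2md}\nu_m.$$

We first bound $\nu_m$. By Proposition 1(b), choose $c_0\ge1$ such that $r_\infty\ge1/2-\varepsilon/4$ at every fan-in at least $c_0$.

- If $\alpha k\le c_0$, Theorem 2 gives $\nu_m\ge1$ outside an exponentially unlikely event.
- If $\alpha k>c_0$, retain each edge independently with probability $c_0/(\alpha k)$. By Theorem 2, the thinned product has rank at least $(1/2-\varepsilon/2)k\ge m$ outside an exponentially unlikely event. So, for all $\mathcal G$ outside an exponentially unlikely set, some collection survives the thinning with conditional probability at least $1/2$. A union bound gives $\nu_m(c_0/\alpha k)^{md}\ge1/2$.

In both cases $\mathbb E[Z_m\mid\mathcal G]\ge\frac12c_0^{-dk}$.

Given such a $\mathcal G$, reveal the values in the $dk$ weight rows one row at a time. Each minor is affine in each row. Thus each successive conditional expectation of $Z_m$ is a non-negative polynomial of degree at most two in the newly revealed row. Applying Lemma 4 at every step gives
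$$\mathbb E[Z_m^{-1/4}\mid\mathcal G]\le K^{dk}\,\mathbb E[Z_m\mid\mathcal G]^{-1/4}.$$
By Markov's inequality, $Z_m\ge\frac12\big(c_0e^4K^4\big)^{-dk}$ with conditional probability at least $1-e^{-dk}$.

In the other direction, counting paths gives $\mathbb EZ_j\le\binom kj(\sigma^2\alpha k)^{jd}\le2^k$. So $Z_j\le(2e)^k$ with probability at least $1-e^{-k}$. Since
$$Z_m\le2^ks_1^2\cdots s_m^2\le2^kZ_j\,s_j^{2(m-j)},$$
we obtain $s_j^{2(m-j)}\ge C^{-dk}$ for some $C=C(\varepsilon)\ge1$. The claim follows with $M=C^{-3/(2\varepsilon)}$. ∎

For integer weights, $Z_m\ge1$ whenever the rank is at least $m$, and this can replace Lemma 4. Corollary 3 therefore also holds for integer-valued networks, with $M$ depending in addition on an upper bound for $\sigma^2\alpha k$.

*Proof of Corollary 4.* The argument is of the kind used by Wu and Verdú [23]. Fix the network. The law of $z=z^{(d)}(x)$ is a finite mixture of laws, each absolutely continuous on an affine subspace $H$. The dimension of $H$ is the rank of the Jacobian on the corresponding linear region.

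Suppose $\dim H>m$. A decoder is correct on at most one point of each fibre of $G|_H$. By Fubini's theorem, it is correct only on a null subset of $H$.

Suppose $\dim H<m$. Almost surely $G$ is injective on $H$. Let $H'\ne H$ be another subspace in the mixture with $\dim H'\le\dim H$, and fix $p\in H\setminus H'$. Almost surely $G$ is injective on the affine hull of $H'\cup\{p\}$, so $Gp\notin GH'$. Thus $Gz\notin GH'$ for almost every $z\in H$. The decoder can recover $z$ by selecting the subspace of least dimension whose image contains $Gz$, and inverting $G$ there.

Both claims now follow from Corollary 1(a), applied with $\varepsilon/2$. ∎

## 4 Dependence on the Fan-in

We now evaluate the large-depth limit of (3) near the threshold and at large fan-in. This section uses only Definition 3.

**Proposition 1.**

*(a) $r_\infty>0$ if and only if $\gamma c>1$.*

*(b) $r_\infty\to\gamma$ as $c\to\infty$.*

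*(c) For $\gamma=1/2$, we have $r_\infty=\frac14(c-2)^2+O\big((c-2)^3\big)$ as $c\downarrow2$.*

*Proof.* Call the choice $a_j=u_j$ the *free orbit*. Its steps cost nothing, and along it $u_j$ decreases to $u_*$. If $\gamma c\le1$, then $u_*=0$ and so $r_\infty=0$.

Assume from now on that $\gamma c>1$. Extend any sequence by $a_0=u_*$ and $a_{d+1}=0$. Then $I_j\ge I(a_j,f(a_{j-1}))$ for $1\le j\le d+1$. Put $g(a)=1-a/f(a)$. By concavity of $f$, this is decreasing, and $g(u_*)=0$. For $0\le a'<a\le u_*$, write $f(a)-a'=(f(a)-a)+(a-a')$ in (2) to obtain
$$I(a',f(a))\ge\max\Big\{2g(a)(a-a'),\ \frac{(a-a')^2}{2u_*}\Big\}.\tag{12}$$
Also, raising the starting point of a step cannot lower its cost.

(a) By (12), every step costs at least the increase in $2g(u_*/2)\,(u_*/2-a)_+$. Summing over the steps gives $r_\infty\ge u_*g(u_*/2)>0$.

(b) Fix $\delta>0$. The first $j\ge1$ with $a_j\le\delta$ has $I_j\ge I(\delta,f(\delta))$. Let $c\to\infty$ and then $\delta\to0$, and recall that $r_\infty\le\gamma$.

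(c) Near $c=2$, the derivative of $a/f(a)$ is $1+O(a)$. Hence, uniformly on $(0,u_*]$,
$$g(a)=(1+O(u_*))(u_*-a).$$
As $g(0+)=1-2/c$, this gives $u_*=\frac12(c-2)+O((c-2)^2)$. It remains to show that $r_\infty=(1+O(u_*))u_*^2$.

For the lower bound, average the two terms of (12) with weights $1-2u_*$ and $2u_*$. Every step then costs at least $1-O(u_*)$ times the increase in $(u_*-a)_+^2$. These increases sum to $u_*^2$.

For the upper bound, follow the free orbit until it is close to $u_*$. Move to a point $y_0$ just below $u_*$, and then follow $y_j=f^{-1}(y_{j-1})$, which decreases to zero. The move to $y_0$ and the final cost can be made arbitrarily small. Put $\delta_j=y_{j-1}-y_j=g(y_j)f(y_j)=O(u_*^2)$. Since $f'\le c/2$, (2) gives
$$I(y_j,f(y_{j-1}))\le\frac{(1+c/2)^2\delta_j^2}{2y_j}\le(1+O(u_*))\,2(u_*-y_j)\delta_j.$$
Now $2(u_*-y_j)\delta_j=(u_*-y_j)^2-(u_*-y_{j-1})^2+\delta_j^2$. Summing over $j$ gives a total of at most $(1+O(u_*))u_*^2$. ∎

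## 5 Conclusion

A random sparse ReLU network transmits a definite fraction of the dimensions of its input. That fraction depends only on fan-in and depth, and above fan-in 2 it stays bounded away from zero for exponentially many layers. For Gaussian and uniform weights, the exponential growth found in [19] for the expected length of one curve holds locally, with high probability, in almost every surviving direction.

We have not determined the dimension of the whole image at small depth, or the way the rank falls to zero at depths $e^{\Theta(k)}$. The extension of Corollary 3 to discrete weights at unbounded fan-in is also left open.

## A Supporting Lemmas

The first lemma follows a standard pattern from the theory of exit times [7]. We need it uniformly in $c$.

**Lemma 1 (The cost is paid in a bounded run).** *For $\varepsilon\in(0,1)$ there is $L=L(\varepsilon,\gamma)$ with the following property. For every $c$, every $d$ and every sequence $a_1,\dots,a_d\ge0$, some run of at most $L$ consecutive terms of $I_1,\dots,I_{d+1}$ has sum at least $r_L-\varepsilon$.*

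*Proof.* Let $\delta=\gamma\varepsilon/3$. The ratio $u_*/\gamma$ is the survival probability of a Poisson$(\gamma c)$ branching process, so $u_*$ is continuous in $c\in[0,\infty]$. By compactness there is $\kappa>0$, independent of $c$, such that
$$f(u)\ge u+\kappa\quad(\delta\le u\le u_*-\delta),\qquad f(u)\le u-\kappa\quad(u_*+\delta\le u\le1).$$
Put $L_0=\lceil1/\kappa\rceil$. Choose an integer $L_1>L_0$ with $\delta^2(L_1\kappa-1)^2\ge2L_1$, and set $L=L_0+L_1+1$.

Let $n$ be the first index with $u_n\le\delta$, or $n=d+2$ if there is none. Let $i$ be the last index before $n$ with $u_i\ge u_*-\delta$. It exists because $u_1=\gamma$. For $i<j<n$ we then have $\delta<u_j<u_*-\delta$.

Suppose first that $n-i>L_1+1$. For $i<j\le i+L_1$, put $e_j=(u_j-a_j)_+$. Concavity of $f$ gives
$$u_{j+1}=f(a_j)\ge(1-e_j/u_j)f(u_j)\ge u_j+\kappa-e_j/\delta.$$
Summing, $\sum e_j\ge\delta(L_1\kappa-1)$. By (2) and Cauchy–Schwarz, this run has cost at least $\frac12\sum e_j^2\ge1\ge r_L$.

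Suppose instead that $n-i\le L_1+1$. We build a new sequence. First follow the free orbit $a_j=u_j$ for $L_0$ steps. This costs nothing and reaches a value $u\le u_*+\delta\le u_i+2\delta$. Then append the original terms $a_i,\dots,a_{\min(n-1,d)}$, a list that is empty if $i=d+1$.

The new sequence has length at most $L$. At the junction, its cost exceeds $I_i$ by at most $2\delta/\gamma$. If $n\le d+1$, it also has a final cost $u_n/\gamma\le\delta/\gamma$. All its other costs are unchanged. Therefore
$$r_L\le\sum_{j=i}^{n-1}I_j+\varepsilon,$$
as required. ∎

The first part of the next lemma uses the sign change of Hanin and Nica [10, Proposition 2], with a rule for ties that allows atoms. The second part combines it with a count of sign vectors as in Wendel [22].

**Lemma 2 (From networks to products).** *Consider a random sparse network and an independent input $x$ with a density. Let $J_d$ be the corresponding sparse random product with $\gamma=1/2$. Almost surely each $z^{(d)}$ is affine near $x$. Up to the signs of their rows, the matrices $\nabla z^{(1)}(x),\dots,\nabla z^{(d)}(x)$ have the joint law of $J_1,\dots,J_d$. Moreover, (11) holds for every $m$.*

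*Proof.* There are $n=dk$ neurons. For $\pi\in\{0,1\}^n$, replace the ReLU at each neuron $v$ by multiplication by $\pi_v$. The pre-activations become affine functions $h_v^\pi$ of the input. Let $J^\pi$ be the resulting Jacobian. Call an input *regular* if it avoids the zero set of every non-constant $h_v^\pi$. The regular inputs form finitely many open polyhedra, whose union has full measure.

Let $\xi\in\{\pm1\}^n$ be uniform and independent of everything else. For each $v$, multiply its incoming weights, its bias and its outgoing weights by $\xi_v$. By symmetry, the new network has the same law as the old one. The change turns $h_v^\pi$ into $\xi_vh_v^\pi$, and alters $J^\pi$ only in the signs of its rows.

In the new network, call $v$ *on* if its pre-activation is positive, or if it is zero and $\xi_v=1$. Set $\operatorname{sgn}0=1$. Induction over the layers shows that the on/off pattern at an input $y$ equals $\pi$ if and only if
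$$\xi_v\operatorname{sgn}h_v^\pi(y)=2\pi_v-1\qquad\text{for all }v.\tag{13}$$
Near a regular input this pattern is constant. The network is affine there, with Jacobian $J^\pi$ up to row signs.

For each $y$ and $\pi$, exactly one $\xi$ satisfies (13). So the pattern at $x$ is uniform and independent of the original parameters. This proves the statement about the Jacobians.

For fixed $\pi$, consider the $\xi$ that satisfy (13) at some regular input. Their number is at most the number of cells cut out by $n$ hyperplanes in $\mathbb R^k$, which is at most $\sum_{i\le k}\binom ni\le(ed)^k$. By continuity, the dimension of the image is the largest rank of the Jacobian at a regular input. Hence
$$\mathbb P\big(\dim z^{(d)}(\mathbb R^k)>m\big)\le(ed)^k\,2^{-n}\sum_\pi\mathbb P(\operatorname{rank}J^\pi>m),$$
which is (11). ∎

The last two lemmas are quoted results, stated in the forms used above.

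**Lemma 3 (McDiarmid [14]).** *Let $F$ be a function of $n$ independent random variables, such that changing any one of them changes $F$ by at most 1. Then $\mathbb P(F\ge\mathbb EF+t)\le e^{-2t^2/n}$ for all $t\ge0$.*

**Lemma 4 (Carbery and Wright [2, Theorem 8]).** *There is an absolute constant $C$ with the following property. If $F\ge0$ is a polynomial of degree at most two in a log-concave random vector and $\mathbb EF>0$, then $\mathbb P(F\le t\,\mathbb EF)\le C\sqrt t$ for all $t>0$. Integrating this bound gives $\mathbb E[F^{-1/4}]\le K(\mathbb EF)^{-1/4}$ with $K=1+C$.*
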